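# Byzantine-Resilient Gradient Descent with a Unique Equilibrium: An Exponential Lipschitz–Accuracy Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent on strongly convex losses has a single equilibrium. Byzantine-resilient methods, such as the Lipschitz-inspired LICM-SGD of Yang, Zhang, Fang and Liu, promise only a region of small gradient. We show that replacing the region by a point is possible but exponentially expensive. Let a fraction $\delta<1/2$ of the workers be corrupted, and let all losses have condition number $\kappa$. In every dimension at least two, the best gradient norm that a rule with a unique equilibrium can guarantee is
$$\sqrt\delta\,\exp\Big(\big(\tfrac12+o(1)\big)\sqrt{\delta\kappa}\Big)$$
times the spread of the honest gradients, as $\delta\to0$ and $\delta\kappa\to\infty$. For fixed $\delta$ we determine the exponent up to a constant factor. The lower bound assumes no continuity, symmetry or monotonicity. The upper bound comes from screening gradients around a refined coordinate-wise median and averaging over the screening threshold. Both follow from a trade-off between the Lipschitz constant of a rule and its accuracy.

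## I. Introduction

A parameter server that averages gradients inherits the regularity of the workers' losses. If these are smooth and strongly convex, training reaches the same model from every initialization. One malicious worker can control an average [2], so resilient systems use nonlinear aggregation rules. It is then unclear how much of this regularity survives.

Yang, Zhang, Fang and Liu [1] base LICM-SGD on the heuristic that the coordinate-wise median varies about as slowly as the true gradient. Their method discards gradients that appear to exceed this rate by more than a factor $\gamma\ge1$, and averages the rest. They state convergence to the flat region $\|\nabla F\|\le(3+2\gamma+\epsilon)\sqrt d\,\sigma$, where $\sigma^2$ is the variance per coordinate.

This suggests two improvements. One is to make the heuristic a guarantee, so that aggregating $L$-Lipschitz gradients gives a $\gamma L$-Lipschitz field with $\gamma$ close to one. The other is to converge to a single point of the flat region when the losses are strongly convex. We show that these are essentially the same problem and determine its cost. With $q$ of $m$ workers corrupted and $\delta=q/m$, our results are as follows.

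- Every rule with Lipschitz factor $\gamma$ has error at least $\sqrt{\delta d}\,\sigma e^{\Delta}$, up to a factor polynomial in $1+\Delta$, where $\Delta=\sqrt{\delta/(\gamma^2-1)}$. An explicit rule attains every $\gamma>1$, for every $q<m/2$, with exponent $(1+O(\delta))\Delta$.
- The same law, at $\gamma=(\kappa+1)/(\kappa-1)$, gives the smallest flat region compatible with a unique equilibrium. A more accurate rule has two separated equilibria on some instance in which even the corrupted workers report gradients of smooth, strongly convex losses.
- The explicit rule uses a logarithmic number of $O(md)$-time passes and one sort of $m$ numbers.

Section II discusses earlier work and Section III sets up the problem. Section IV gives the algorithm and the results, Section V evaluates the lower bound numerically, and Section VI concludes. All proofs are in Section VII.

## II. Related Work

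Earlier work falls into two groups.

The first concerns accuracy. It includes Krum [2], the coordinate-wise median and trimmed mean [3], and centered clipping [4]. Allouah et al. [5] showed that the optimal error is of order $\sqrt\delta$ times the honest spread when $\delta$ is bounded away from $1/2$. Lower bounds of this kind use two honest sets that the server cannot tell apart. Our lower bound has a different source and is exponentially larger, under an additional requirement on the rule.

The second concerns regularity. Lipschitz filters appear in [6] and [1]. The closest work is by Boudou, Le Bars, Gupta and Bellet. In [7] they link the instability of robust learning to the loss of co-coercivity, and ask whether any robust rule preserves it. In [8] they prove that preserving monotonicity, or strong monotonicity, on all inputs forces a rule to be affine. We bound the condition number and the honest spread, and find that robust, strongly monotone aggregation then becomes possible. We determine its optimal error. Our lower bound needs only approximate uniqueness of the equilibrium, which is much weaker than strong monotonicity.

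In a different setting, mobile facility location studies the speed of a center against its approximation ratio [9], [10]. Several of our tools are classical: redescending influence functions [11], symmetrization by an invariant mean [12], and Hyers' doubling argument for approximately additive functions [13]. Our pilot iteration is a redescending variant of centered clipping [4]. Deforming a map slowly on a logarithmic scale is a familiar device in the study of near-isometries [14].

## III. System Model and Problem Statement

**Notation.** Throughout, $1\le q<m/2$, $n=m-q$, $\delta=q/m$ and $d\ge2$. The norm $\|\cdot\|$ is Euclidean. For a tuple $x=(x_1,\dots,x_m)\in(\mathbb R^d)^m$, let $\|x\|_\infty=\max_i\|x_i\|$. The tuple $x+c$ has the vector $c$ added to every entry. For a set $H$ of $n$ workers, put
$$\bar x_H=\frac1n\sum_{i\in H}x_i,\qquad s_H(x)^2=\frac1n\sum_{i\in H}\|x_i-\bar x_H\|^2 .$$
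Fix $s>0$, known to the server. Let $\Omega_H=\{x:s_H(x)\le s\}$ and $\Omega=\bigcup_H\Omega_H$. Each $\Omega_H$ is convex and invariant under translations.

Worker $i$ reports $\nabla F_i(w)$, and the server updates
$$w_{k+1}=w_k-\eta_kV(w_k),\qquad V(w)=G(\nabla F_1(w),\dots,\nabla F_m(w)).\tag{1}$$
The objective is $F=\frac1n\sum_{i\in H}F_i$, where the honest set $H$ is unknown. An *equilibrium* is a zero of $V$.

**Assumption 1 (Bounded Spread).** For every $w$, the tuple of gradients at $w$ lies in $\Omega_H$.

**Assumption 2 (Regular Losses).** Every $F_i$ is $\mu$-strongly convex with $L$-Lipschitz gradient, where $\kappa=L/\mu>1$.

Assumption 1 is the deterministic counterpart of the variance bound in [1], with $s$ in the role of $\sqrt d\,\sigma$. Assumption 2 also covers the corrupted workers. Some such restriction is needed for uniqueness to make sense, and it makes the lower bound stronger.

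An *instance* consists of losses and a set $H$ satisfying both assumptions. Write $A=(L+\mu)/2$ and $D=(L-\mu)/2$. The *quadratic instance* of $x\in\Omega_H$ is
$$F_i(w)=\tfrac A2\|w\|^2+\langle x_i,w\rangle .$$

We seek $R_{\rm uniq}$, the infimum of all $R$ for which some rule has, on every instance, exactly one equilibrium $w^*$, and $\|\nabla F(w^*)\|\le Rs$.

## IV. An Averaged Screening Approach and Its Optimality

### A. The Averaged Screening Algorithm

**Definition 1 ($(\gamma,R)$-Rule).** A map $G:\Omega\to\mathbb R^d$ is a *$(\gamma,R)$-rule* if, for every $H$ and all $x,y\in\Omega_H$,
$$\|G(x)-\bar x_H\|\le Rs,\qquad \|G(x)-G(y)\|\le\gamma\|x-y\|_\infty .$$
It is a *coarse* $(\gamma,R)$-rule if this holds with the last bound relaxed to $\gamma\max\{\|x-y\|_\infty,\,s/10\}$.

Here $\gamma$ is a guaranteed Lipschitz factor, whereas in [1] it is a screening tolerance. For $\gamma>1$, put
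$$\beta=\sqrt{\gamma^2-1},\qquad \Delta=\sqrt\delta/\beta .$$

**Algorithm 1: Averaged Screening.**

*Initialization:*

1. Given $\gamma>1$, set
$$T=1+\Delta\sqrt{1+114\delta},\qquad \rho=4s\sqrt{T/\delta}\,(1-2\delta)^{-3/2}.$$
Let $\chi(v)$ be the vector with the direction of $v$ and length $\min\{\|v\|,(6\rho-\|v\|)_+/5\}$.

*Main loop, on receiving the tuple $x$:*

2. Starting at the coordinate-wise median of $x$, iterate
$$\Phi_x(z)=z+\frac1m\sum_i\chi(x_i-z).$$
Call the limit $z(x)$ the *pilot*, and set $r_i=\|x_i-z(x)\|$.

3. For $U$ uniform on $(0,1]$, let $\tau=6\rho\,e^{T(1-\sqrt U)}/U$. Compute
$$G(x)=\mathbb E_U\big[\text{average of }\{x_i:r_i\le\tau\}\big].$$

4. Update by (1).

**Remark 1.** The rule is deterministic and commutes with translations. Let $\pi(r)=\Pr(\tau\ge r)$. Then $\pi(r)=1$ for $r\le6\rho$. For larger $r$ we have $\pi(r)=b^2$, where $b\in(0,1)$ solves $rb^2=6\rho e^{T(1-b)}$. Consequently
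$$r\pi(r)\le6\rho e^T\quad(r\ge0),\qquad -r\pi'(r)=\frac{2b^2}{Tb+2}\quad(r>6\rho).\tag{2}$$
Relabel so that $r_1\le\dots\le r_m$, and let $M_j$ be the average of $x_1,\dots,x_j$. With $\pi_j=\pi(r_j)$ and $\pi_{m+1}=0$,
$$G(x)=\sum_{j=1}^m(\pi_j-\pi_{j+1})M_j .\tag{3}$$
The law of $\tau$ makes $\sqrt{\pi(r)}$ fall almost linearly in $\ln r$. Lemma 3 shows that no rule can reduce a worker's influence much faster.

### B. Main Theoretical Results

The pilot must be accurate and must not react at all to distant inputs. The coordinate-wise median lacks the second property, because a distant vector can be central in one coordinate.

**Lemma 1 (Properties of the Pilot).** Let $p=\delta+\delta(1-\delta)(1-2\delta)/T$. Then $p<1/2$ and $p\le(1+1/T)\delta$. For $x\in\Omega_H$, the pilot $z=z(x)$ exists, and:

(a) $\sum_i\chi(x_i-z)=0$, $\|z-\bar x_H\|\le2p\rho$, and at most $pm$ indices have $r_i>\rho$.

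(b) For all $y\in\Omega_H$ close enough to $x$,
$$\|z(y)-z(x)\|\le\frac5{2m}\sum_{i:\,r_i\le6\rho}\|y_i-x_i\| .$$

For the lower bound we first pass to the plane, identified with $\mathbb C$.

**Lemma 2 (Symmetrization).** If a coarse $(\gamma,R)$-rule exists, then one exists with $d=2$ and $s=1$ that is invariant under permutations of the workers and commutes with all isometries of the plane.

Fix such a rule. Consider a tuple in $\Omega$ with $k$ entries equal to $z\ne0$ and the rest equal to $0$. By symmetry the output is $\lambda_k(|z|)z$ for a real number $\lambda_k(|z|)$, the *influence* of the group. For $r\ge1/2$, set
$$\psi_k(r)=\sqrt{\lambda_k(r)+\beta^2/4}.$$
Section VII shows that the radicand is positive. The next two lemmas say that influence decays slowly, and that it starts near the group's share $k/m$.

**Lemma 3 (Slow Decay of Influence).** Let $1/2\le r\le r'-1/5$. If $k=q$ or $kr'^2\le m/2$, then
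$$\psi_k(r')\ge\psi_k(r)-\frac\beta2\Big(\frac{r'}r-\frac r{r'}\Big).$$

**Lemma 4 (Initial Influence).**

(a) For $r\in[1/2,1]$ and $0\le k\le m$, we have $|\lambda_k(r)-k/m|\le\sqrt3\,\beta$.

(b) $\psi_q\big(1/(2\sqrt\delta)\big)\ge\sqrt\delta-14\beta$.

Thus $q$ workers keep a noticeable influence while their distance grows by a factor of about $e^{\sqrt\delta/\beta}$. This gives the trade-off.

**Theorem 1 (Lipschitz–Accuracy Trade-off).** Let $\gamma>1$.

(a) Every coarse $(\gamma,R)$-rule satisfies
$$R\ge\frac{\sqrt\delta\;e^{\Delta-18}}{(1+\Delta)^2}.$$

(b) Algorithm 1 is a $(\gamma,R)$-rule with
$$R=112\,(1-2\delta)^{-3/2}\sqrt{\delta T}\;e^T .$$

To apply this to learning, put
$$\gamma_\kappa=\frac AD=\frac{\kappa+1}{\kappa-1},\qquad \Delta_\kappa=\sqrt{\frac{\delta}{\gamma_\kappa^2-1}}=\frac{\kappa-1}{2\sqrt\kappa}\sqrt\delta .$$

**Theorem 2 (The Cost of a Unique Equilibrium).**

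(a) Let $G$ be any rule, possibly depending also on $w$, that has an equilibrium on every quadratic instance. Then either some instance has two equilibria more than $s/(20L)$ apart, or some quadratic instance has an equilibrium $w^*$ with
$$\|\nabla F(w^*)\|\ge\frac{\sqrt\delta\;e^{\Delta_\kappa-19}}{(1+\Delta_\kappa)^2}\,s .$$

(b) Run Algorithm 1 with $\gamma=1+\frac{\Delta_\kappa}{1+\Delta_\kappa}(\gamma_\kappa-1)$ and step size $1/A$. Then $\Delta\le\Delta_\kappa+1$, and on every instance the update is a contraction with factor
$$1-\frac{2}{(\kappa+1)(1+\Delta_\kappa)}.$$
Its unique equilibrium satisfies $\|\nabla F(w^*)\|\le Rs$, with $R$ as in Theorem 1(b).

Together the two parts give, with absolute implied constants,
$$\Delta_\kappa-O\big(\ln(2+\Delta_\kappa)\big)\ \le\ \ln\frac{R_{\rm uniq}}{\sqrt\delta}\ \le\ \sqrt{1+114\delta}\,\Delta_\kappa+O\Big(\ln\frac{2+\Delta_\kappa}{1-2\delta}\Big).$$
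This is the law in the abstract. In particular, for $\delta$ bounded away from $1/2$, uniqueness is compatible with the optimal error $O(\sqrt\delta\,s)$ exactly when $\kappa=O(m/q)$.

**Remark 2.** Near each of the two equilibria constructed for part (a), all gradient fields coincide with those of a quadratic instance. Part (a) therefore holds for any notion of equilibrium determined by $w$ and the gradient fields near $w$, such as the stable rest points of a momentum method.

If $G$ commutes with translations, as the median and trimmed mean do, the existence hypothesis is automatic. In that case $V(w)=A(w-w^*)$ near each of the two equilibria, so both are attracting.

**Proposition 3 (Aggregation Time).** Stopping Step 2 after $k$ iterations changes the output by at most $8\rho(3/5)^k$. The resulting cost is $O((k+1)md+m\log m)$ operations and $m$ evaluations of the scalar function $\pi$.

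## V. Numerical Illustration

We ran no experiments. This section evaluates the lower bound for $m=40$ and $q=8$, one of the configurations in [1]. At this value of $\delta$, Lemma 4(a) gives better constants than Lemma 4(b).

Take $\kappa=10^4$ and $\gamma=\gamma_\kappa$, so that $\beta=200/9999$. Lemma 4(a) gives $\psi_8(1)>20.3\beta$. Inequality (7) below then gives $\psi_8(10^8)>1.3\beta$. Hence $\lambda_8(10^8)>\beta^2$, and every coarse rule has $R>4\cdot10^4$.

The proof of Theorem 2(a) loses a factor of two, so
$$R_{\rm uniq}\ge2\cdot10^4 .$$
By (4) below, the coordinate-wise median has error less than $1.7s$ in the same setting.

## VI. Conclusion

Under bounded spread, resilient aggregation can preserve Lipschitz constants almost exactly and can keep the equilibrium unique at every condition number. The unavoidable cost is an error exponential in $\sqrt{\kappa q/m}$.

Our constant in the exponent is sharp only as $q/m\to0$, and its value at a fixed ratio remains open. The results concern deterministic local gradients. They do not cover equilibria of the mean field under fresh sampling noise, or servers that use loss values or long-term records of individual workers.

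## VII. Supplementary Material: Proofs of the Main Results

### Proof of Lemma 1

The bound $p\le(1+1/T)\delta$ is immediate. Since $T\ge1$ and $2\delta(1-\delta)\le1/2$, we also have $1-2p\ge(1-2\delta)/2>0$.

Put
$$\rho_0=\frac{(1-2\delta)\rho}4=s\sqrt{\frac{T}{\delta(1-2\delta)}},\qquad C=\{i\in H:\|x_i-\bar x_H\|\le\rho_0\}.$$
Markov's inequality gives $|H\setminus C|\le ns^2/\rho_0^2$, so at most $pm$ indices lie outside $C$. Moreover,
$$\Big\|\sum_{i\in C}(x_i-\bar x_H)\Big\|=\Big\|\sum_{i\in H\setminus C}(x_i-\bar x_H)\Big\|\le\frac{ns^2}{\rho_0}\le m\delta\rho_0 .$$

Let $\mathcal B_x$ be the closed ball of radius $\rho-\rho_0$ about $\bar x_H$. For $z\in\mathcal B_x$ and $i\in C$, we have $\|x_i-z\|\le\rho$, and hence $z+\chi(x_i-z)=x_i$. Since $\|\chi\|\le\rho$,
$$\|\Phi_x(z)-\bar x_H\|\le\delta\rho_0+p(2\rho-\rho_0)\le2p\rho\le\rho-2\rho_0 .$$
Thus $\Phi_x$ maps $\mathcal B_x$ into its interior.

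The radial derivative of $\chi$ lies in $[-1/5,1]$, and its tangential derivatives lie in $[0,1]$. So $\chi$ is $1$-Lipschitz and $\mathrm{id}-\chi$ is $\frac65$-Lipschitz. Only indices outside $C$ contribute to the variation of $\Phi_x$ on $\mathcal B_x$. Hence $\Phi_x$ is a contraction there, with factor $\frac65p\le\frac35$.

Let $u$ be the coordinate-wise median. In each coordinate, at least $m/2-q$ honest entries are at least as far from the honest mean as $u$ is. Summing over coordinates,
$$\|u-\bar x_H\|^2\le\frac{n\,s^2}{m/2-q}\le\rho_0^2 .\tag{4}$$
So $u\in\mathcal B_x$, and the iteration converges to the fixed point in $\mathcal B_x$. This proves (a).

For $y$ near $x$, the point $z=z(x)$ lies in $\mathcal B_y$. The contraction property of $\Phi_y$ gives
$$\|z(y)-z\|\le\tfrac52\|\Phi_y(z)-z\|\le\frac5{2m}\sum_i\|\chi(y_i-z)-\chi(x_i-z)\| .$$
Terms with $r_i>6\rho$ vanish when $y$ is close enough to $x$. This proves (b). ∎

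### Proof of Lemma 2

Rescale so that $s=1$, restrict the inputs to a plane, and project the output onto that plane. Both defining inequalities persist.

Let $\Gamma$ be the product of the isometry group of the plane and the permutation group of the workers. Permutations act trivially on outputs. The first factor is solvable and the second is finite. Hence the space of all bounded functions on $\Gamma$ has a right-invariant mean $\mathfrak m$, that is, a positive, normalized, right-invariant linear functional [12]. Define
$$\tilde G(x)=\mathfrak m\big(g\mapsto g^{-1}G(gx)\big).$$
For $x\in\Omega_H$, the function being averaged stays within $R$ of $\bar x_H$, so it is bounded. Means preserve closed convex constraints, so $\tilde G$ is a coarse $(\gamma,R)$-rule. Right invariance gives $\tilde G(gx)=g\tilde G(x)$. ∎

We record three facts about such a symmetric rule $G$.

First, a tuple lies in every $\Omega_H$ if $\sum_i|x_i|^2\le m/2$, or if its entries lie in a disc of radius $1$.

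Second, let $x,y\in\Omega_H$ and $\varrho\ge1/10$. Comparing $x$ with $y+c$ gives
$$\max_i|x_i-y_i-c|\le\varrho\quad\Longrightarrow\quad|G(x)-G(y)-c|\le\gamma\varrho .\tag{5}$$

Third, take a tuple with $k$ entries equal to $r\ge1/2$ and the rest zero. Applying (5) with $y=0$ and $c=\varrho=r/2$ gives $\lambda_k(r)\ge-(\gamma-1)/2>-\beta^2/4$. So $\psi_k(r)$ is well defined and positive.

### Proof of Lemma 3

Write $\lambda,\psi$ and $\lambda',\psi'$ for the values at $r$ and $r'$. We may assume $\lambda'<\lambda$. Put $t=\ln(r'/r)$, $z=r$ and $z'=r'e^{\mathrm i\theta}$, where $\theta\in(0,\pi/2)$ satisfies $\cos\theta=1/\cosh t$. Then
$$\frac{z'+z}{z'-z}=\frac{\sinh t-\mathrm i\sin\theta}{\cosh t-\cos\theta}=\coth t-\frac{\mathrm i}{\sinh t}.$$
Define real numbers $a,b$ by
$$a+\mathrm ib=\frac{\lambda'z'-\lambda z}{z'-z}=\frac{\lambda+\lambda'}2+\frac{\lambda'-\lambda}2\cdot\frac{z'+z}{z'-z}.$$
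Thus $a\le\lambda'$ and $b=(\lambda-\lambda')/(2\sinh t)$.

The tuples with $k$ entries at $z$ and at $z'$ lie in a common $\Omega_H$. When $k=q$, take $H$ to be the set of zero entries. The entrywise differences of the two tuples are $0$ and $z'-z$. For any real $\xi$, both differences lie on the circle with center $(z'-z)(\frac12+\mathrm i\xi)$ and radius $|z'-z|\sqrt{1/4+\xi^2}\ge1/10$. By (5),
$$(a-\tfrac12)^2+(b-\xi)^2\le\gamma^2(\tfrac14+\xi^2).$$
Taking $\xi=-b/\beta^2$ yields
$$\gamma^2b^2/\beta^2\le\beta^2/4+a-a^2\le\psi'^2 .$$
Therefore
$$\psi^2-\psi'^2=2b\sinh t\le2\beta\psi'\sinh t\le\beta(\psi+\psi')\sinh t .$$
Dividing by $\psi+\psi'$ proves the lemma. ∎

### Proof of Lemma 4

*Part (a).* Place groups of sizes $k_1+k_2+k_3=m$ at the vertices of an equilateral triangle of height $r$, and call this tuple $x$. Obtain $y$ by moving groups 2 and 3 to the midpoint $o$ of their side. Let $v$ be the unit vector from $o$ toward vertex 1, so that $G(y)=o+\lambda_{k_1}(r)\,rv$.

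The differences $x_i-y_i$ are perpendicular to $v$ and have length at most $\ell=r/\sqrt3$. Apply (5) with $c=\pm(\ell/\beta)v$ and $\varrho=\gamma\ell/\beta$. This gives
$$|\langle G(x)-G(y),v\rangle|\le\beta\ell .$$
So the first barycentric coordinate of $G(x)$ is within $\beta/\sqrt3$ of $\lambda_{k_1}(r)$. The same holds at the other vertices. Barycentric coordinates sum to one, and hence
$$|\lambda_{k_1}(r)+\lambda_{k_2}(r)+\lambda_{k_3}(r)-1|\le\sqrt3\,\beta .$$

By symmetry, $\lambda_{m-k}=1-\lambda_k$. Thus $E=\max_k|\lambda_k(r)-k/m|$ is attained at some $k\le m/2$. The sizes $(k,k,m-2k)$ give $2E\le E+\sqrt3\beta$, which proves (a).

*Part (b).* For small groups we need an error that shrinks with the influence. We obtain it by tilting the three comparison directions. Put $\ell_k=\frac12\sqrt{m/k}$. Fix $1\le k\le m/2$, $r=\ell_{2k}$ and $0<\eta\le1/2$.

Let $v_\pm$ be the conjugate unit vectors with real part $(1-\eta)/2$, with $v_+$ in the upper half-plane. Define $z$ by
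$$\operatorname{Re}z=1+\eta/4,\qquad\langle z,v_-\rangle=-\eta/4 .$$
Then
$$\operatorname{Im}z=\frac{1/2-\eta/8-\eta^2/8}{\operatorname{Im}v_+}\in\Big[0,\frac1{\sqrt3}\Big],\qquad \langle z,v_+\rangle=1-\frac\eta2-\frac{\eta^2}4\in\Big[\frac12,\,1-\frac\eta4\Big].$$
It follows that $|z|^2\le2$, $|z-v_+|\le|z|$ and $|z-1|\le|z|$.

Let $x$ have one group of $k$ entries at $rz$, a second group of $k$ entries at $r\bar z$, and all other entries zero. Compare it with the following tuples $y$, whose other entries are also zero.

| First group | Second group | Direction $v$ |
|---|---|---|
| $rv_+$ | $0$ | $v_+$ |
| $0$ | $rv_-$ | $v_-$ |
| $r$ | $r$ | $-1$ |

All four tuples have sum of squares at most $4kr^2=m/2$. In each row, every nonzero $e=(x_i-y_i)/r$ satisfies $|e|^2\le2$ and $\langle e,v\rangle\le-\eta/4$. Hence $|e+4v/\eta|\le4/\eta$, and this also holds for $e=0$. By (5),
$$\langle G(x)-G(y),v\rangle\le4r(\gamma-1)/\eta\le2r\beta^2/\eta .$$
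Add the three inequalities with weights $1$, $1$ and $1-\eta$. Since $v_++v_-=1-\eta$, the terms in $G(x)$ cancel. We obtain $(1-\eta)\lambda_{2k}(r)\le2\lambda_k(r)+6\beta^2/\eta$, and therefore
$$(1-\eta)\psi_{2k}(r)^2\le2\psi_k(r)^2+6\beta^2/\eta .$$

If $\psi_{2k}(r)\ge5\beta$, choose $\eta=5\beta/(2\psi_{2k}(r))$. This gives $\psi_{2k}(r)(\psi_{2k}(r)-5\beta)\le2\psi_k(r)^2$. So in all cases $\psi_{2k}(r)\le\sqrt2\,\psi_k(r)+5\beta$.

Since $r\ge1/2$, Lemma 3 applies from $r$ to $\sqrt2\,r=\ell_k$. It yields
$$\psi_{2k}(\ell_{2k})\le\sqrt2\,\psi_k(\ell_k)+5.5\beta .\tag{6}$$

We now show that $\psi_k(\ell_k)\ge\sqrt{k/m}-14\beta$ for all $k=2^jq\le m$, by downward induction. The largest such $k$ exceeds $m/2$. For this $k$, part (a) gives $\psi_k(\ell_k)^2\ge k/m-\sqrt3\beta$, and so $\psi_k(\ell_k)\ge\sqrt{k/m}-\sqrt6\beta$. The inductive step follows from (6), because $19.5/\sqrt2<14$. The case $k=q$ is (b). ∎

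### Proof of Theorem 1

*Part (a).* Take the symmetric rule of Lemma 2.

We first recall the standard bound (cf. [5]). Consider the tuple with $q$ entries at $n/\sqrt{q(m-2q)}$ and the rest zero. It lies in $\Omega_H$ for two sets $H$ whose means differ by $\sqrt{q/(m-2q)}$. Thus $R\ge\sqrt\delta/2$, which settles the case $\Delta<16$.

For $r\ge1/2$ and an integer $N\ge1$, apply Lemma 3 along $r,2r,\dots,Nr$:
$$\psi_q(Nr)\ge\psi_q(r)-\frac\beta2\sum_{j=1}^{N-1}\Big(\frac1j+\frac1{j+1}\Big)\ge\psi_q(r)-\beta\Big(\frac12+\ln N\Big).\tag{7}$$
If $\Delta\ge16$, take $r=1/(2\sqrt\delta)$ and $N=\lfloor e^{\Delta-16}\rfloor$. Since $\sqrt\delta=\Delta\beta$, Lemma 4(b) and (7) give $\psi_q(Nr)\ge\beta$. Hence $\lambda_q(Nr)\ge\frac34\beta^2$.

The $n$ zero entries form an admissible honest set with mean zero. Therefore
$$R\ge\lambda_q(Nr)\,Nr\ge\frac3{16}\cdot\frac{\sqrt\delta\,e^{\Delta-16}}{\Delta^2}.$$
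Since $3/16>e^{-2}$, this proves (a).

*Part (b), accuracy.* Let $x\in\Omega_H$ and $z=z(x)$. If a set $S$ contains all indices with $r_i\le6\rho$, Lemma 1(a) gives
$$\Big\|\sum_{i\in S}(x_i-z)\Big\|=\Big\|\sum_{i\in S}\big(x_i-z-\chi(x_i-z)\big)\Big\|\le\sum_{i\in S:\,r_i>\rho}r_i .\tag{8}$$
Every set selected in Step 3 has this property and has at least $m/2$ members. By (2),
$$\|G(x)-z\|\le\frac2m\sum_{i:\,r_i>\rho}r_i\pi(r_i)\le12p\rho e^T .$$
Adding $\|z-\bar x_H\|\le2p\rho$ and using $p\le2\delta$ bounds the error by $28\delta\rho e^T=Rs$.

*Part (b), Lipschitz factor.* Consider a segment $x(t)=x+th$ in $\Omega_H$ with $\|h\|_\infty\le1$. By Lemma 1(b), the pilot, the distances $r_i$ and the numbers $\pi(r_i)$ are Lipschitz in $t$.

For each fixed ordering of the workers, the right side of (3) is then Lipschitz in $t$. It equals $G$ on the closed set of times at which that ordering sorts the distances. Finitely many such sets cover the segment. So $G$ is Lipschitz along it, and at almost every time we may differentiate (3) with the ordering fixed. It suffices to prove $\|\dot G\|\le\gamma$ at such a time.

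Let $I=\{i:r_i\le6\rho\}$, and let $O$ be its complement. For $i\in I$, the function $\pi(r_i)$ is at its maximum, so its derivative vanishes. For $j\in O$, put
$$b_j=\sqrt{\pi_j},\qquad c_j=\frac{2b_j^2}{j(Tb_j+2)},\qquad e_j=\frac{x_j-z}{r_j},\qquad f_j=\frac{x_j-M_{j-1}}{r_j}.$$
Set $c_i=0$ for $i\in I$. Using (2) and $M_j-M_{j-1}=(x_j-M_{j-1})/j$, we get
$$\dot G=\sum_i\alpha_ih_i-\sum_{j\in O}c_j\,f_je_j^\top(h_j-\dot z),\qquad \alpha_i=\sum_{j\ge i}\frac{\pi_j-\pi_{j+1}}j .\tag{9}$$
Here $\sum_i\alpha_i=1$ and $\alpha_i\ge\pi_i/m$.

Let $n_0\ge(1-p)m>m/2$ be the number of indices with $r_i\le\rho$. Every $j\in O$ exceeds $n_0$. Applying (8) to $S=\{1,\dots,j-1\}$ gives
$$\|f_j-e_j\|\le1-n_0/j\le p .$$
Since $c_j\le2/(jT)$ and $(2j-n_0)/j^2\le1/n_0$, it follows that
$$\big\|\tfrac12\mathrm{Id}-f_je_j^\top\big\|\le\tfrac12+p,\qquad \sum_{j\in O}c_j\|f_j\|\le\frac2T\cdot\frac p{1-p}.\tag{10}$$

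Now shift the weights to $\omega_i=\alpha_i-c_i/2$. This shift is what gives the sharp leading constant. For $i\in I$ we have $\omega_i\ge1/m$. For $j\in O$, the inequality $j>m/2$ gives
$$\omega_j\ge\frac{b_j^2}m\cdot\frac{Tb_j}{Tb_j+2}>0 .$$
Consequently
$$\sum_{j\in O}\frac{c_j^2}{\omega_j}\le\sum_{j=n_0+1}^m\frac{4m}{j^2T^2}\le\frac4{T^2}\cdot\frac p{1-p}.\tag{11}$$

Let $a=\sum_i\omega_ih_i/\sum_i\omega_i$, and write $W_S^2=\sum_{i\in S}\omega_i\|h_i-a\|^2$. Since $\sum_i\omega_i\le1$ and $\|h_i\|\le1$,
$$W_I^2+W_O^2\le1-\|a\|^2 .$$
The pilot commutes with translations. Lemma 1(b), applied in the direction $h-a$, therefore gives
$$\|\dot z-a\|\le\frac5{2m}\sum_{i\in I}\|h_i-a\|\le\frac52W_I .$$

Because $\sum_i\omega_i(h_i-a)=0$, equation (9) becomes
$$\dot G-a=\sum_{j\in O}c_j\big(\tfrac12\mathrm{Id}-f_je_j^\top\big)(h_j-a)+\sum_{j\in O}c_jf_je_j^\top(\dot z-a).$$
By (10), (11) and the Cauchy–Schwarz inequality,
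$$\|\dot G-a\|\le\frac{1+2p}T\sqrt{\frac p{1-p}}\;W_O+\frac{5p}{T(1-p)}\,W_I\le\frac{\sqrt{p(1+114p)}}T\sqrt{1-\|a\|^2}.$$
The last step uses $(1+2p)^2/(1-p)\le1+14p$ and $(1-p)^{-2}\le4$, both valid for $0\le p\le1/2$.

Finally, $p\le(1+1/T)\delta$ and $\sqrt{\delta(1+114\delta)}=\beta(T-1)$. So the last coefficient is at most $\beta(1-T^{-2})\le\beta$. Therefore
$$\|\dot G\|\le\|a\|+\beta\sqrt{1-\|a\|^2}\le\sqrt{1+\beta^2}=\gamma .\qquad∎$$

### Proof of Theorem 2

*Part (a).* Suppose both alternatives fail, and let $R_1s$ be the bound displayed in the theorem. For each $x\in\Omega$, choose an equilibrium $w(x)$ of its quadratic instance, and put $\hat G(x)=-Aw(x)$. For every $H$ with $x\in\Omega_H$,
$$\|\hat G(x)-\bar x_H\|=\|\nabla F(w(x))\|<R_1s .$$
We show that $\hat G$ is a coarse $(\gamma_\kappa,2R_1)$-rule at spread $s/2$.

Let $s_H(x),s_H(y)\le s/2$ and $0<\varepsilon=\|x-y\|_\infty\le s/2$. Put $h=w(y)-w(x)$, and suppose $D\|h\|>\varepsilon$. We construct one instance that has both $w(x)$ and $w(y)$ as equilibria.

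Choose a function $\zeta:\mathbb R\to[0,1]$ that equals $0$ near $0$, equals $1$ near $1$, and has Lipschitz constant at most $D\|h\|/\varepsilon$. This is possible because that number exceeds $1$.

For each $i$, a multiple of a reflection gives a symmetric matrix $S_i$ with $S_ih=y_i-x_i$ and $\|S_i\|\le\varepsilon/\|h\|$. Let $(u_l)$ be an orthonormal eigenbasis of $S_i$ with eigenvalues $\nu_l$, and put $h_l=\langle h,u_l\rangle$. Define
$$P_i(v)=\sum_{l:\,h_l\ne0}\nu_lh_l\,\zeta\big(\langle v,u_l\rangle/h_l\big)\,u_l .$$
This field is separable in an orthonormal basis, so it is a gradient. It is $D$-Lipschitz and has norm at most $\|S_ih\|\le\varepsilon$. It equals $0$ near $v=0$ and equals $y_i-x_i$ near $v=h$.

Define losses by
$$\nabla F_i(w)=Aw+x_i+P_i(w-w(x)).$$
Assumption 2 holds because $A-D=\mu$ and $A+D=L$. Assumption 1 holds because the spread is at most $s_H(x)+\varepsilon\le s$. The gradients agree with the quadratic instance of $x$ near $w(x)$, and with that of $y$ near $w(y)$. Both points are therefore equilibria, and our supposition forces $\|h\|\le s/(20L)$.

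Whether or not $D\|h\|>\varepsilon$, we have shown that
$$\|\hat G(x)-\hat G(y)\|=A\|h\|\le\max\{\gamma_\kappa\varepsilon,\ s/20\}.$$
If $\varepsilon>s/2$, split the segment from $x$ to $y$ into equal pieces of length between $s/4$ and $s/2$. Summing over the pieces gives the bound $\gamma_\kappa\varepsilon$.

So $\hat G$ is a coarse $(\gamma_\kappa,2R_1)$-rule at spread $s/2$. Theorem 1(a) then gives $2R_1\ge eR_1$, a contradiction.

*Part (b).* Put $\theta=1/(1+\Delta_\kappa)$. Then $\gamma-1=(1-\theta)(\gamma_\kappa-1)$ and $\gamma+1\ge(1-\theta)(\gamma_\kappa+1)$. Hence $\Delta\le\Delta_\kappa/(1-\theta)=\Delta_\kappa+1$.

By Assumption 2, each map $w\mapsto\nabla F_i(w)-Aw$ is $D$-Lipschitz. The tuple of these vectors lies in $\Omega_H$. Since $G$ commutes with translations,
$$w-\frac1AV(w)=-\frac1A\,G\big((\nabla F_i(w)-Aw)_i\big).$$
By Theorem 1(b), this map has Lipschitz constant at most $\gamma D/A=1-2\theta/(\kappa+1)$. At its unique fixed point $V(w^*)=0$, so the accuracy bound gives $\|\nabla F(w^*)\|\le Rs$. ∎

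### Proof of Proposition 3

The median and each pilot iteration cost $O(md)$. After sorting the distances, (3) is evaluated by prefix sums in $O(md)$ operations.

After $k$ iterations, the approximate pilot lies in $\mathcal B_x$ and is within $2\rho(3/5)^k$ of $z(x)$. Move it along the segment to $z(x)$ while keeping $x$ fixed. Formula (9) holds with $h=0$.

Throughout $\mathcal B_x$, more than half of the inputs are within $\rho$ of the pilot. Hence $|O|\le m/2$ and $c_j\le4/m$. Also $\|f_j\|\le2$, because $M_{j-1}$ is within $r_j$ of the pilot. Thus $\|\dot G\|\le4\|\dot z\|$, which gives the stated bound. ∎
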